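# From rhythms to collective chaos: when the staircase of synchronized clusters ends in populations of neurons with delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a heterogeneous population of quadratic integrate-and-fire neurons with delayed global coupling, the individual firing rates form a staircase whose steps are synchronized clusters. We ask whether this staircase ends when the mean field is chaotic. For an infinite population with Lorentzian currents, and for almost all parameter values, it is shown to end in every ergodic macroscopic state that contains two nondegenerate cycles of different periods, as a horseshoe does. Above a finite current, neurons with different currents then fire at different rates. Nothing is assumed about the arithmetic of the periods or their dependence on the parameters. The proof uses an asymptotic law for the cluster widths of a single cycle, whose staircase never ends.

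---

A collective oscillation usually entrains some of the units that generate it. In the Kuramoto model they form one cluster with a common frequency [1]. In pulse-coupled populations several clusters may coexist, and the graph of observed against natural frequency becomes a staircase [2].

Clusters do not require a periodic mean field. Pazó and Montbrió [3] found collective chaos in populations of inhibitory quadratic integrate-and-fire (QIF) neurons with delay. With weak heterogeneity, groups of neurons still share their mean interspike interval, see Fig. 5(c) of [3]. The periodic, quasiperiodic and chaotic states of the model were further explored in [4]. These simulations leave a basic question open: can arbitrarily fast neurons belong to a cluster? A finite population cannot decide it, because the steps become exponentially narrow.

In this Letter we show that, for almost all parameters, two nondegenerate cycles of different periods embedded in the collective state suffice to end the staircase. We start from an idea of Pikovsky *et al.* [5]: locking to a chaotic attractor requires locking to each of its cycles. Here each cycle has infinitely many locking intervals, and we must prove that those of two cycles eventually stop overlapping. The difficulty is that the cycles cannot be perturbed independently. The population generates both, and only its own parameters can be varied.

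We consider the model of [3], with unit membrane time constant. A neuron with current $\eta$ obeys

$$\dot V=V^2+\eta+J\,r(t-D),\tag{1}$$

and is reset to $-\infty$ when it fires at $V=+\infty$. The currents have a Lorentzian distribution with center $\bar\eta$ and half-width $\Delta$. In the thermodynamic limit, the firing rate $r$ and mean potential $v$ satisfy exact firing-rate equations (FREs) [3,6,7]. In terms of $w=v+i\pi r$,

$$\dot w=w^2+z+J\,r(t-D),\qquad z=\bar\eta+i\Delta.\tag{2}$$

The parameters are $p=(J,D,\bar\eta,\Delta)$, with $J\ne0$, $D>0$ and $\Delta>0$ throughout.

A *macroscopic state* is a compact, time-invariant set $\Omega$ of bounded solutions of (2), defined for all $t$ and with $r>0$, together with an ergodic probability measure whose support is $\Omega$. A *cycle* is a nonconstant periodic solution with $r>0$, and its *period* $T$ is always the minimal one. A cycle is *nondegenerate* if its Floquet multiplier $1$ is algebraically simple. A horseshoe contains nondegenerate cycles of infinitely many periods.

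Let $\nu(\eta)$ be the mean firing rate of neuron (1) in a macroscopic state. A *cluster* is a maximal open interval of currents on which $\nu$ is constant and positive. The classical substitution $V=-\dot\psi/\psi$ turns (1) into

$$-\ddot\psi+q(t)\psi=\eta\psi,\qquad q(t)=-J\,r(t-D),\tag{3}$$

and spikes into zeros of $\psi$. Thus $\nu$ is the integrated density of states of a Schrödinger operator. It exists for almost every trajectory, is continuous and nondecreasing, and grows exactly on the almost sure spectrum. That spectrum contains the spectrum of every potential arising from $\Omega$ [8,9].

Clusters are therefore spectral gaps. For a cycle, (3) is Hill's equation, and we denote the closures of its gaps by $G_1,G_2,\dots$, some of which may be points. On $G_n$ a neuron fires $n$ times per period. Every cluster of a macroscopic state lies in a gap of each cycle that the state contains.

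**Theorem 1.** *For Lebesgue-almost every $p$, any two nondegenerate cycles with different periods have only finitely many pairs of intersecting gaps. Hence, in every macroscopic state containing two such cycles, there is $\eta_*<\infty$ such that $\nu$ is strictly increasing on $[\eta_*,\infty)$.*

The statement is invariant under rescaling of time, so it also holds for almost every $(J,D,\Delta)$ in the normalization $\bar\eta=1$ of [3].

If the ratio of the periods were known to vary with $p$, a Borel–Cantelli argument would suffice. This cannot be taken for granted, since periods in this model can be rigid: for $\Delta=0$ there are families with $T=2D$ exactly [3]. We show instead that infinitely many overlaps, on a set of parameters of positive measure, would force both spectra to move by a common affine map. The self-consistency of the mean field forbids this, partly through the following law.

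**Proposition.** *For every cycle, $r$ extends holomorphically to a maximal strip $|\mathrm{Im}\,t|<\sigma T$, with $0<\sigma<\infty$. On its upper edge there are $m\ge1$ points per period, $t_j=T(x_j+i\sigma)$, at which $r\sim\varepsilon_j/[2\pi i(t-t_j)]$ with $\varepsilon_j=\pm1$. As $n\to\infty$,*

$$|G_n|=\frac{2|J|}{T}\,e^{-2\pi n\sigma}\left(\Big|\sum_{j=1}^m\varepsilon_je^{2\pi inx_j}\Big|+o(1)\right).\tag{4}$$

Fast neurons thus respond to a cycle as they would to a finite train of unit spikes fired at complex times. By the Vandermonde determinant, the sum in (4) cannot be small for $m$ consecutive values of $n$. So the staircase of a single cycle never ends, and one cycle would not suffice in Theorem 1. What the proof needs from (4) is that the rescaled widths $T^2|G_n|$ determine $m(JT)^2$.

A weaker conclusion holds with no exceptional parameters and without nondegeneracy.

**Theorem 2.** *For every $p$ and any two cycles with different periods, the indices $n$ for which the $n$th gap of the first meets a gap of the second are finite in number or grow at least geometrically.*

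In a state containing both cycles, only $O(\log n)$ of the first $n$ gaps can therefore hold a cluster. For the first cycle alone, a positive fraction does.

Theorem 1 bounds the currents at which clusters occur, but does not prevent clusters from accumulating below $\eta_*$. A topological condition does.

**Corollary.** *In the setting of Theorem 1, suppose that $\Omega$ has a connected global Poincaré section on which every continuous circle-valued map lifts to $\mathbb R$. Then there are finitely many clusters, and their rates are integer multiples of $1/\langle T\rangle$, where $\langle T\rangle$ is the mean return time.*

The condition holds for tree-like sections, such as inverse limits of interval maps. This is the topology expected after a period-doubling cascade.

In spectral terms, Theorem 1 says that the spectrum contains a half-line. The closest results we know for chaotic potentials concern discrete operators, where gaps can be excluded by the topology of the driving system, as Damanik and Fillman did for the doubling map [10]. In the present model gaps are observed at moderate currents, and it is the competition between cycles that removes them at large ones.

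Three limitations should be noted. We have not proved that the particular attractor simulated in [3] satisfies our hypotheses; the evidence for its chaos is numerical. The proof gives no estimate of $\eta_*$. Finally, we do not know whether an endless staircase actually occurs in a horseshoe at exceptional parameters.

## Supplementary Material

For a cycle we often take the period as the unit of time. Set $W(s)=Tw(Ts)$, $R(s)=Tr(Ts)$ and $Q(s)=T^2q(Ts)$. Then

$$W'=W^2+Z-Q,\qquad Q(s)=-KR(s-\rho),\tag{S1}$$

with $Z=T^2z$, $K=JT$ and $\rho=D/T$. Currents are multiplied by $T^2$. The letters $c,C$ denote positive constants.

### I. Hill's equation

We use the following classical facts about a smooth real potential of period $T$. Its discriminant $F(\eta)$ is the trace of the monodromy matrix of (3).

**(H1)** The spectrum is $\{\eta\in\mathbb R:|F|\le2\}$. On $G_n$ we have $(-1)^nF\ge2$, $\nu=n/T$ and $\eta=\pi^2n^2/T^2+O(1)$. The zeros of $F'$ are simple, and consist of one point $e_n$ in each $G_n$. Moreover $|F''(e_n)|\asymp n^{-2}$ [11,12].

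**(H2)** For $T=1$, let $y_s(\eta)=\psi(s+1)$, where $\psi(s)=0$ and $\psi'(s)=1$. The variation of $F$ with the potential is $\int_0^1y_s\,\delta q(s)\,ds$, and $F'=-\int_0^1y_s\,ds$. The function $y_s$ has a zero in each $G_n$, and [11,12]
$$y_s=\frac{\sin\sqrt\eta}{\sqrt\eta}+O\big(|\eta|^{-1}e^{|\mathrm{Im}\sqrt\eta|}\big).$$

**(H3)** One can write $F=2\cos T\kappa$, where $T\kappa$ maps the upper half-plane conformally onto the first quadrant minus vertical slits $(\pi n,\pi n+ih_n]$ [13]. The function $\kappa$ has continuous boundary values $\pi\nu+iL$. Here $L$ vanishes exactly on the spectrum and is bounded as $\eta\to+\infty$. Also $\kappa-\sqrt\eta\to0$ as $\eta\to-\infty$. For $\mathrm{Im}\,\eta>0$, the equation $\dot w=w^2+\eta-q$ has exactly one $T$-periodic solution in the upper half-plane, and its mean is $i\kappa(\eta)$ [8].

**(H4)** If $G_n$ is a point whenever $n$ is not a multiple of $l$, the potential is $T/l$-periodic [14].

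Applying the last part of (H3) to a cycle gives $\pi\langle r\rangle=\mathrm{Re}\,\kappa(z)$. This is the self-consistency relation

$$J\,\mathrm{Re}\,\kappa(z)+\pi\langle q\rangle=0.\tag{S2}$$

The next estimate follows from the standard two-mode reduction [15]. We include it because the error must be smaller than the exponential scale.

**Lemma 1.** *If $Q$ is real and 1-periodic, with Fourier coefficients $|Q_l|\le Ce^{-a|l|}$ for some $a>0$, then $|G_n|=2|Q_n|+O(e^{-an}n^{-1}\log n)$. The error depends only on $C$ and $a$.*

*Proof.* Subtract the mean of $Q$, use the basis $e^{i\pi(2l-n)s}$, $l\in\mathbb Z$, and write the eigenvalue as $\pi^2n^2+x$ with $|x|\le1$. Eliminate the modes $l\ne0,n$ by a Neumann series. Its denominators are $x-4\pi^2l(l-n)$, and the sum of their inverse moduli is $O(n^{-1}\log n)$.

The result is a $2\times2$ matrix, holomorphic in $x$ and Hermitian for real $x$. Its diagonal entries are equal, by the symmetry $l\to n-l$ combined with reversal of the products. Call them $\alpha(x)$. Both $\alpha$ and $\alpha'$ are $O(n^{-1}\log n)$ for $|x|\le1/2$.

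In the off-diagonal entry $\beta(x)$, the indices of each product of Fourier coefficients add up to $n$. A product of $k$ factors is thus at most $C^ke^{-an}$, so $\beta=Q_n+O(e^{-an}n^{-1}\log n)$. The edges of the gap solve $x_\pm-\alpha(x_\pm)=\pm|\beta(x_\pm)|$. Subtracting the two equations proves the lemma. ∎

### II. Complex singularities of the firing rate

Here we prove the Proposition. Write $f^*(s)=\overline{f(\bar s)}$, so that $2\pi iR=W-W^*$.

*Analyticity* (cf. [16]). The curve $u\mapsto(W,W^*)(\cdot+u)$ solves a polynomial differential equation in the Banach space of continuous periodic functions. It therefore extends to a complex disk $|u|<\delta$, with $\delta$ depending only on bounds for $W,Z,K$. By Lemma 1,

$$|G_n|\le Ce^{-cn},\tag{S3}$$

uniformly on compact families of cycles.

Let $|\mathrm{Im}\,s|<\sigma\le\infty$ be the maximal strip where $R$ is holomorphic. The function $\psi=\exp(-\int_0^sW)$ solves $\psi''=(Q-Z)\psi$, so it extends to this strip. So does $\psi^*$, which solves the equation with $\bar Z$. We have

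$$2\pi iR=\psi^{*\prime}/\psi^*-\psi'/\psi.\tag{S4}$$

*Growth.* Let $M(y)=\max_{|\mathrm{Im}\,s|\le y}|R|$. We claim that $\sigma<\infty$ and $M(y)\le C/(\sigma-y)$. The proof is a rescaling argument of Zalcman type [17].

If the claim fails, then for every $N$ there is $y$ with $M(y)\ge N$ and $y+2N/M(y)<\sigma$. When $\sigma=\infty$, this is Liouville's theorem. Replace $y$ by $y+N/M(y)$ as long as doing so more than doubles $M$. The steps add up to at most twice the first, so the process stays in a closed substrip and stops. We obtain $M\ge N$ and a point $s_N$ with $|R(s_N)|=M$, such that
$$|R|\le2M,\qquad|Q|\le2|K|M\qquad\text{for }|s-s_N|\le N/M.$$
The second bound holds because the delay is a horizontal shift.

In the variable $u=M(s-s_N)$, the coefficients of the equations for $\psi$ and $\psi^*$ are $O(1/M)$. After normalizing their initial data and passing to a subsequence, both converge to nonzero affine functions. By Montel's theorem we may also assume that $R/M$ converges to an entire function, of modulus 1 at $u=0$. By (S4) this function tends to zero at infinity, which is impossible. The claim follows.

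*Behavior at the edge.* Work in a bounded part of $0\le\mathrm{Im}\,s<\sigma$, and put $d=\sigma-\mathrm{Im}\,s$. The primitive $P=\int_0^sQ$ is $O(1+|\log d|)$. With $\chi=\psi'-P\psi$,
$$\psi'=P\psi+\chi,\qquad\chi'=-(Z+P^2)\psi-P\chi.$$
The coefficients are integrable along vertical lines. By Gronwall's inequality, $(\psi,\chi)$ is bounded and bounded away from zero. Its derivative is $O(d^{-1/4})$, so it extends to the edge with Hölder exponent $3/4$.

Suppose $\psi(s_0)=0$ on the edge, so that $\chi(s_0)\ne0$. Let $h=|s-s_0|$. Integrate $\psi'=P\psi+\chi$ from $s_0$ down by $h$, then horizontally, then up to $s$. This gives
$$\psi=\chi(s_0)(s-s_0)\big[1+O(h^{1/2})\big],\qquad\frac\chi\psi=\frac1{s-s_0}+O(h^{-1/2}).$$
In particular, there are finitely many such zeros per period. The same holds for $\psi^*$.

The primitive cancels in (S4), leaving $2\pi iR=\chi^*/\psi^*-\chi/\psi$. Let $s_j=x_j+i\sigma$, $j=1,\dots,m$, be the points of one period of the edge where exactly one of $\psi^*,\psi$ vanishes. Put $\varepsilon_j=1$ in the first case and $-1$ in the second. The function
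$$R(s)-\sum_j\frac{\varepsilon_j}{e^{2\pi i(s-s_j)}-1}$$
is continuous up to the edge, except for finitely many singularities per period of size $O(h^{-1/2})$. We may shift the contour of its Fourier integral to the edge, by dominated convergence. The Riemann–Lebesgue lemma then gives
$$\int_0^1R\,e^{2\pi ins}ds=\sum_j\varepsilon_je^{2\pi ins_j}+o(e^{-2\pi n\sigma}).$$
Lemma 1, with $a=2\pi\sigma$, yields (4).

*The sum is not empty.* Suppose $m=0$, so that every zero on the edge is common to $\psi$ and $\psi^*$. The Wronskian $\psi\chi^*-\chi\psi^*$ vanishes at such a zero $s_0$, and its derivative is $(Z-\bar Z)\psi\psi^*$. Hence $R=O(h)$ near $s_0$. Thus $R$ is continuous up to the edge, and the linear equations hold along it.

For real $u=s-s_0$, write $\psi=\psi'(s_0)\,uf(u)$, and define $\tilde f$ likewise from $\psi^*$. In this coordinate,

$$\begin{aligned}f(u)&=1+u^2\int_0^1\theta(1-\theta)\,[(Q-Z)f](\theta u)\,d\theta,\\R(u)&=\frac{\mathrm{Im}\,Z}{\pi}\,\frac{u}{(f\tilde f)(u)}\int_0^1\theta^2(f\tilde f)(\theta u)\,d\theta.\end{aligned}\tag{S5}$$

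If $R$ is $C^k$ on the edge, then $\psi,\psi^*$ are $C^{k+2}$ and $f,\tilde f$ are $C^{k+1}$. By (S4) and (S5), $R$ is then $C^{k+1}$. So $R$ is smooth there.

To show that it is analytic, fix $N$ and use the submultiplicative seminorms
$$|f|_x=\sum_{k\le N}|f^{(k)}(x)|\,\delta^k/k!.$$
Let $B=2+\max|R|$ on the edge, and assume $|R|_x\le B$ for all $x$ on it. Then $|Q-Z|_x\le B':=|K|B+|Z|$.

On intervals $|u|\le\ell$ around the zeros, with $\delta\le\ell$, the dilations $u\to\theta u$ do not increase $\sup_x|\cdot|_x$. So (S5) gives $|f-1|_x,|\tilde f-1|_x=O(\ell^2)$ and $|R|_x=O(\ell)$. Fix $\ell$, independently of $N$, so that $|R|_x\le1$ there.

Outside these intervals $W$ is bounded, and (S1) gives
$$|W|_x\le|W(x)|+\delta\big(|W|_x^2+B'\big).$$
By continuity in $\delta$, we get $|W|_x\le|W(x)|+1$ whenever $\delta\le\delta_0$, with $\delta_0\le\ell$ independent of $N$. The same holds for $W^*$.

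Thus, for $\delta\le\delta_0$, the bound $\sup_x|R|_x\le B$ implies $\sup_x|R|_x\le B-1$. It holds at $\delta=0$, hence at $\delta_0$, for every $N$. So $R$ is real-analytic on the edge and continues across it. By symmetry it also crosses the lower edge, contradicting the maximality of $\sigma$. ∎

### III. Two cycles with different periods

The labels $1,2$ now refer to two cycles with $T_1\ne T_2$, and $g=\kappa_1-\kappa_2$. Choose $\eta_0$ below both spectra and put $k=\sqrt{\eta-\eta_0}$.

We shall twice use the fact that a signed measure on $\mathbb R$ with an exponential moment vanishes if all its moments do. Indeed, its Fourier transform is holomorphic in a strip and has zero Taylor series.

**Lemma 2.** *There are an integer $j\ge0$ and a real $\mu\ne0$ such that*

$$g=\mu k^{-2j-1}+O(|k|^{-2j-3})\tag{S6}$$

*as $k\to\infty$ with $\mathrm{Im}\,k\ge1$. The same formula holds for $\mathrm{Re}\,g$ when $k$ is real. In the same two regimes, $\kappa_i$ and $\mathrm{Re}\,\kappa_i$, respectively, equal $k+O(1/|k|)$.*

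*Proof.* By (H3) and reflection, $\kappa_i$ maps the upper half of the $k$-plane into itself. Its Herglotz representation is

$$\kappa_i=k+\frac1\pi\int_{\mathbb R}\frac{L_i(\eta_0+x^2)}{x-k}\,dx.\tag{S7}$$

The density is even and bounded, and has an exponential moment by (S3). Splitting the integral at $|x|=|k|/2$ gives an asymptotic series in odd powers of $1/k$, whose coefficients are $-1/\pi$ times the even moments.

For any fixed $M$, the series is valid at distance at least $|k|^{-M}$ from the support of the density. Every large real $k$ lies between two such real points, within $O(k^{-M})$ of each. Since $\mathrm{Re}\,\kappa_i=\pi\nu_i$ is monotone, the series for $\mathrm{Re}\,\kappa_i$ holds for all large real $k$.

If the two series coincided, then $L_1=L_2$ and $\kappa_1=\kappa_2$. The rates $\nu$ in the open gaps would be the same for both cycles. By (H4) these rates generate the group $\mathbb Z/T_i$, so $T_1=T_2$, a contradiction. ∎

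*Proof of Theorem 2.* At a point of $G^1_n\cap G^2_{n'}$ we have $\mathrm{Re}\,g=\pi(n/T_1-n'/T_2)$ and $k=\pi n/T_1+O(1/n)$. Hence
$$n'/n=T_2/T_1+\mu'n^{-2j-2}+O(n^{-2j-4}),\qquad\mu'\ne0.$$
Let $(l,l')$ be another intersecting pair, with $n<l\le2n$ and $n$ large. Then $|n'/n-l'/l|\asymp(l-n)n^{-2j-3}$. This difference is nonzero, so it is at least $1/(2n^2)$. Therefore $l-n\ge cn$. ∎

### IV. Proof of Theorem 1

Write (S1), the relation $T\rho=D$ and a linear phase condition as one equation,
$$\Phi(W,T,\rho;p)=0,$$
where $W$ is $C^1$ and 1-periodic, and $\Phi$ takes values in $C^0\times\mathbb R^2$. For a nondegenerate cycle, the derivative in $(W,T,\rho)$ is invertible. The cycle continues uniquely, up to time shifts, and depends on $p$ in a $C^\infty$ way [18]. Its period remains minimal nearby.

By separability, countably many pairs of local branches cover all pairs of cycles in the theorem. Fix one pair of branches over a compact box of parameters, with $T_1\ne T_2$. Let $X$ be the Borel set where infinitely many gaps intersect. We assume that $X$ has positive measure and derive a contradiction.

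Below, $\partial$ is the derivative with respect to one parameter, and primes are derivatives in $\eta$. We repeatedly use this consequence of the implicit function theorem:

**(∗)** *If a smooth function vanishes on a measurable set, all its derivatives vanish almost everywhere on that set.*

**A. The velocity of a spectrum.** For either cycle put $\varphi=\partial F/F'$ and $H_n=F(e_n)$. Such meromorphic fields are familiar from deformations of spectral curves [19]. We claim that

$$\varphi(\eta)=2\frac{\partial T}{T}\,\eta-a+\sum_n\frac{b_n}{\eta-e_n},\tag{S8}$$

where
$$a=\frac{\partial\langle Q\rangle}{T^2},\qquad b_n=\frac{\partial H_n}{F''(e_n)}=O(e^{-cn}).$$

Indeed, (H2) gives
$$\varphi=2\frac{\partial T}{T}\,\eta-\frac1{T^2}\,\frac{\int y_s\,\partial Q(s)\,ds}{\int y_s\,ds},$$
with $y_s$ evaluated at $T^2\eta$. The ratio of integrals tends uniformly to $\partial\langle Q\rangle$ on the circles $|T^2\eta|=\pi^2(n+\frac12)^2$. Since $y_s$ vanishes in the $n$th gap and has bounded derivative there, $\partial H_n=O(|G_n|)$. The bound on $b_n$ follows from (H1) and (S3), and Cauchy's formula gives (S8).

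**B. The two velocities agree almost everywhere on $X$.** Let $S_i$ be the formal expansion of (S8) at $\eta=\infty$. Differentiating $F'(e_n)=0$ and $\partial F=\varphi F'$, we find
$$\partial e_n=-\Big[\varphi-\frac{b_n}{\eta-e_n}\Big]_{\eta=e_n}-\frac{b_nF'''(e_n)}{2F''(e_n)}.$$
The last term is exponentially small. So is the contribution of the poles $e_l>e_n/2$ to the bracket. Hence $\partial e^i_n$ has the asymptotic expansion $-S_i(e^i_n)$.

Suppose $\varphi_1\ne\varphi_2$ at some $p\in X$. Then $S_1\ne S_2$. Otherwise the affine parts would agree, and the measures with masses $b^i_n$ at $\pm\sqrt{e^i_n-\eta_0}$ would have the same moments, and so coincide.

Thus $S_1-S_2$ has a leading term of order $\eta^{1-j}$ for some $j\ge0$. Put $f_{nn'}=e^1_n-e^2_{n'}$. For infinitely many pairs, necessarily with $n'\asymp n$,

$$|f_{nn'}|\le Ce^{-cn},\qquad|\partial f_{nn'}|\ge n^{-2j}.\tag{S9}$$

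The derivatives of $F$ of order at most three in $(\eta,p)$ grow at most polynomially as $\eta\to+\infty$. By (H1) and implicit differentiation, $|\partial^2f_{nn'}|\le n^A$ on the box, for some $A$ and all large $n$.

Cut each coordinate line into intervals of length at most $\frac12n^{-2j-A}$, using $O(n^{2j+A})$ of them. On an interval that meets the set (S9), we have $|\partial f_{nn'}|\ge\frac12n^{-2j}$. By Fubini's theorem, that set has measure $O(n^{4j+A}e^{-cn})$. This is summable over $(n,n')$.

The Borel–Cantelli lemma, applied for each $j$ and each coordinate, shows that $\varphi_1=\varphi_2$ almost everywhere on $X$.

**C. The common velocity has no poles.** Let $H_n$ refer to the first cycle, and suppose $\partial H_n\ne0$ on a subset $X'\subset X$ of positive measure. After shrinking the box, choose a local coordinate $u$ at $e^1_n$ such that
$$F_1=H_n-(-1)^nu^2.$$
It is holomorphic in $\eta$, real and increasing for real $\eta$, and smooth in $p$. Write $F_2=\sum_lf_l(p)u^l$.

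The equality $\varphi_1=\varphi_2$ says that the Jacobian of $(F_1,F_2)$ with respect to the parameter and $\eta$ vanishes identically in $\eta$. In the coordinate $u$ this reads
$$f_1\,\partial H_n=0,\qquad(l+2)f_{l+2}\,\partial H_n=-2(-1)^n\partial f_l.$$
By (∗) and induction, all odd coefficients vanish almost everywhere on $X'$. At such a parameter, $F_2$ is real for imaginary $u$.

By (H3), the arc of small positive imaginary $u$ is the beginning of the curve
$$\Gamma=\{\eta:\ \mathrm{Im}\,\eta>0,\ \mathrm{Re}\,\kappa_1=\pi n/T_1\}.$$
This curve is analytic and connected, and runs to infinity. So $F_2$ is real on all of $\Gamma$. Since $F_2=2\cos T_2\kappa_2$ and $\mathrm{Im}\,\kappa_2>0$, it follows that $\mathrm{Re}\,\kappa_2$ is constant on $\Gamma$. Hence so is $\mathrm{Re}\,g$.

By (S7), $\mathrm{Im}(\kappa_1-k)$ is bounded. Along $\Gamma$ we therefore have $\mathrm{Im}\,k\to\infty$, and then $\mathrm{Re}\,k\to\pi n/T_1>0$. Now (S6) gives $|\mathrm{Re}\,g|\asymp|k|^{-2j-2}$, which is not constant.

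Thus $dH_n=0$ almost everywhere on $X$, for every $n$. By (∗), all higher derivatives of all the $H_n$ also vanish almost everywhere on $X$.

**D. The period is stationary in $\bar\eta$ and $\Delta$.** Let $\rho=D/T_1$. For almost every $p_0\in X$, the conclusion of C holds. By (∗) we may also assume that either $d\rho(p_0)\ne0$, or $\rho-\rho_0$ vanishes to infinite order at $p_0$, where $\rho_0=\rho(p_0)$.

We have only smooth dependence on $p$, because $\rho$ enters $\Phi$ as a shift. At fixed $\rho$, however, $\Phi$ is polynomial. Let $\xi=\partial_\rho\Phi$ at the base point, and consider
$$\Phi(\tilde W,\tilde T,\rho_0;p)+\gamma\xi=0.$$
Its derivative in $(\tilde W,\tilde T,\gamma)$ is invertible, so it has a local solution that is analytic in $p$. The true branch $(W,T_1,\rho-\rho_0)$ solves this equation with error $O(|\rho-\rho_0|\,|p-p_0|)$. Therefore
$$\gamma=(\rho-\rho_0)\big[1+O(|p-p_0|)\big],$$
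and the two solutions agree on $\Lambda=\{\rho=\rho_0\}=\{\gamma=0\}$.

In the first case, $\Lambda$ is locally a connected analytic hypersurface. In the second, $\gamma$ is analytic and vanishes to infinite order, so $\Lambda$ is a neighborhood of $p_0$. In both cases the potential $Q$ of the first cycle depends analytically on $p\in\Lambda$. So does each $H_n$, since $e_n$ is a simple zero of $F'$. By C, every $H_n$ is constant on $\Lambda$.

Along $\Lambda$, formula (S8) has no poles. In units of the period, the discriminant is then merely translated, so the numbers $T_1^2|G^1_n|$ are constant. By (4), their exponential decay rate determines $\sigma$. Since the $x_j$ are distinct modulo 1,
$$\lim_{N\to\infty}\frac1N\sum_{n\le N}T_1^4|G_n^1|^2e^{4\pi n\sigma}=4mK^2.$$
As $m$ is a positive integer, the continuous function $K=JT_1$ takes only countably many values on $\Lambda$. It is therefore constant, and so is $JD=K\rho_0$.

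This excludes the second case. In the first, $\Lambda$ is a piece of the hypersurface $JD=\text{const}$, whose tangent space contains the directions $\bar\eta$ and $\Delta$. Hence $\partial_{\bar\eta}T_1=\partial_\Delta T_1=0$ almost everywhere on $X$.

**E. Self-consistency.** Let $\partial$ be $\partial_{\bar\eta}$ or $\partial_\Delta$. By B–D, almost everywhere on $X$ both $\varphi_1$ and $\varphi_2$ equal the same real constant $-a$. So for both cycles
$$\partial T_i=0,\qquad\partial\langle q_i\rangle=a,\qquad\partial\kappa_i=-a\kappa_i'.$$
Differentiating (S2) gives
$$J\,\mathrm{Re}\big[(\partial z-a)\,\kappa_i'(z)\big]+\pi a=0,\qquad i=1,2.$$

For $\partial_{\bar\eta}$ we have $\partial z=1$, and the equation rules out $a=1$. Subtracting the two equations gives $\mathrm{Re}\,g'(z)=0$. For $\partial_\Delta$, the derivative $\partial z$ is the imaginary unit, and subtraction now gives $\mathrm{Im}\,g'(z)=0$. Thus $g'(z)=0$ almost everywhere on $X$.

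At these parameters, the total derivative of $g^{(l)}(z)$ with respect to $\Delta$ is $(\partial_\Delta z-a)\,g^{(l+1)}(z)$. The first factor is nonzero because $a$ is real. By (∗) and induction, every $g^{(l)}(z)$ with $l\ge1$ vanishes almost everywhere on $X$. Then $g$ is constant in $\eta$, contradicting Lemma 2.

So $X$ has measure zero, and the first assertion follows. Outside the exceptional set, the spectra of the two cycles together cover a half-line. The almost sure spectrum of any state containing both cycles includes this half-line, and $\nu$ is strictly increasing on it. ∎

### V. Proof of the Corollary

This is Johnson's gap-labeling argument [9]. If $\eta$ lies in a cluster, (3) has an exponential dichotomy over $\Omega$. Its unstable direction defines a continuous map $\theta:\Omega\to\mathbb R/\pi\mathbb Z$ such that $V=\tan\theta$ solves (1) along each trajectory.

Lift $\theta$ to a real function $\tilde\theta$ on the section. The phase gained between two successive crossings differs from the increment of $\tilde\theta$ by a multiple of $\pi$. This multiple depends continuously on the starting point, so by connectedness it is a constant $\pi n$. Averaging gives $\nu(\eta)=n/\langle T\rangle$.

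Distinct clusters have distinct rates, and by Theorem 1 these rates are at most $\nu(\eta_*)$. Hence there are finitely many clusters. ∎
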